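# Blind Fusers That Attain The Lower Envelope Of Sensor Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's projective fuser selects, at each value of the input, the sensor with the least error at that value. It must therefore be told the quantity it is meant to estimate. We ask when a *blind* fuser, which is not told the input, can do as well at every input. We consider $N$ arbitrarily dependent sensors that report probabilities for $M\ge2$ states. For calibrated sensors with finitely many outputs that never jointly exclude a state, we characterize the proper costs for which this is always possible. The logarithmic cost qualifies, and no nontrivial bounded cost does.

Our main result concerns the logarithmic cost and makes no statistical assumptions. The fuser learns the true state after each of $l$ rounds. For every state, its cost on the rounds with that state is compared with that of the best sensor for that state, after correcting for the sensor's error in predicting how often the state occurs. For $l\ge32$ and $N\le2^l$, the minimax regret of deterministic fusers has the exact order

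$$\min\{(Ml)^{1/3},\ l^{2/5}\}+\ln N.$$

The upper bound is attained by an explicit fuser, which also gives a finite sample guarantee.

## 1 Introduction

Consider sensors $S_1,\dots,S_N$ that observe an input $X$. Sensor $S_i$ produces $Y^{(i)}$ and pays the cost $C(X,Y^{(i)})$. Its *error regression* and *expected error* are

$$\mathcal E(x,S_i)=E[C(x,Y^{(i)})\mid X=x],\qquad I(S_i)=E\,\mathcal E(X,S_i),$$

and the same notation applies to fusers.

Rao [14] introduced the projective fuser $f_{LE}$. At input $x$, it passes on the output of a sensor $i(x)$ that minimizes $\mathcal E(x,S_i)$, so its error regression is the *lower envelope* $\min_i\mathcal E(x,S_i)$. He showed that it can be estimated consistently from a sample, and left finite sample performance and computation open.

There is a more basic difficulty: evaluating $f_{LE}$ requires $X$. We call a fuser *blind* if its only information about the current input is $Y=(Y^{(1)},\dots,Y^{(N)})$. A blind fuser that attains the lower envelope is as good as every sensor in every state. In a detection problem, it matches one sensor when the target is present and another when it is absent, without knowing which case holds.

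We study this question for $X\in\{1,\dots,M\}$, when sensors and fusers report probability vectors. We first determine which proper costs allow the lower envelope of calibrated sensors to be attained (Theorem 2.1). This step is elementary, and it directs us to the logarithmic cost.

We then determine the price of attaining the envelope when nothing is known about the sensors (Theorem 4.1). On an arbitrary sequence of $l$ rounds, with each sensor's cost corrected for its bias, the optimal regret in the worst state has order $\min\{(Ml)^{1/3},l^{2/5}\}+\ln N$. The first term grows with the number of states until $M=l^{1/5}$ and then stops growing.

Earlier work compares costs in other ways. Bayesian mixing comes within $\ln N$ of the best sensor in *total* logarithmic cost [4]. Calibeating [5, 8] competes with the total cost of recalibrated forecasters, and [11] studies aggregation of calibrated forecasts under unknown dependence. Specialist and multigroup methods [10, 12] give guarantees on sets of rounds that can be recognized before the forecast is made. Our sets are defined by the unknown outcome, and negative results for outcome-conditional error rates appear in [3]. General methods for vector payoffs [2, 12] give bounds of order $\sqrt l$ when they apply. It is known that, with the joint distribution given, the full posterior improves the logarithmic cost in every state [9, 15]. We know of no earlier minimax rate for attaining the lower envelope.

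Section 2 characterizes the costs, and Section 3 compares blind fusers with linear and projective ones. Section 4 proves the main theorem and applies it to training samples and to sensors that do not report probabilities.

## 2 Blind Fusers

Let $\Delta$ be the set of probability vectors on the $M$ states, and let $\Delta^\circ$ be the set of those with positive entries. The *logarithmic cost* is $C(x,p)=\ln(1/p_x)$.

**Example 2.1:** Let $N=M$, and let $S_i$ always report that state $i$ is certain. The lower envelope is zero, although $Y$ carries no information. So the sensors' systematic errors must be excluded or accounted for. $\square$

**Definition 2.1** A sensor is *unbiased* if $E\,Y^{(i)}(x)=P(X=x)$ for all $x$. It is *calibrated* if $P(X=x\mid Y^{(i)})=Y^{(i)}(x)$ for all $x$. A system is *regular* if $Y$ takes finitely many values and $P(X=x\mid Y)>0$ almost surely for all $x$. A real-valued cost on $\{1,\dots,M\}\times\Delta^\circ$ is *proper* if

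$$\sum_xp_xC(x,p)\le\sum_xp_xC(x,q)\qquad\text{for all }p,q\in\Delta^\circ.\quad\square$$

Calibrated sensors are unbiased.

**Theorem 2.1** *For a proper cost, and fusers with values in $\Delta^\circ$, the following are equivalent.*

*(a) Every regular system of calibrated sensors has a blind fuser with $I(f)\le I(f_{LE})$.*

*(b) Every such system has a blind fuser with $\mathcal E(x,f)\le\min_i\mathcal E(x,S_i)$ for all $x$.*

*(c) For each $x$, the function $\varphi_x(p)=p_xC(x,p)$ is concave on $\Delta^\circ$.*

*The logarithmic cost satisfies these conditions. A bounded proper cost satisfies them only if it does not depend on the report.*

**Proof:** Assume (c), and let $f(Y)$ be the posterior of $X$. Calibration gives $E[f(Y)\mid Y^{(i)}]=Y^{(i)}$. By Jensen's inequality,

$$P(X=x)\,\mathcal E(x,f)=E\varphi_x(f(Y))\le E\varphi_x(Y^{(i)})=P(X=x)\,\mathcal E(x,S_i).$$

This is (b), which implies (a).

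Suppose (c) fails. Then $\varphi_x(p)<\theta\varphi_x(p')+(1-\theta)\varphi_x(p'')$ for some $x$ and some $p=\theta p'+(1-\theta)p''$. Let $S_1$ report $p'$ with probability $\theta$ and $p''$ otherwise, and draw $X$ from its report. Let $S_2$ always report $p$. Then $\mathcal E(x,S_2)<\mathcal E(x,S_1)$, so $I(f_{LE})<I(S_1)$. Properness gives $I(S_1)\le I(f)$ for every blind $f$, so (a) fails.

The logarithmic cost satisfies (c) because $s\ln(1/s)$ is concave.

Finally, let $C$ be bounded and proper and satisfy (c). Extend it to positive vectors by normalizing them; each $\varphi_x$ remains concave. Fix all coordinates except $s=p_x$, and write $c(s)=C(x,p)$ and $e(s)=\sum_{z\ne x}p_zC(z,p)$. Properness says

$$sc(s)+e(s)\le sc(s')+e(s')\qquad\text{for all }s,s'>0. \tag{1}$$

Hence $c$ is nonincreasing. Since $sc(s)$ is concave, so is $u\mapsto c(1/u)$. If $c$ is not constant, it follows that $c(s)-c(2s)\ge\eta/s$ for some $\eta>0$ and all large $s$. Then (1) gives $e(2s)-e(s)\ge\eta$, which contradicts boundedness. So $c$ is constant, and by (1) so is $e$.

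Thus $H(p)=\sum_xp_xC(x,p)$ is affine in each coordinate, and is therefore a polynomial. It is homogeneous of degree one, so it is linear. The linear function $q\mapsto\sum_xq_xC(x,p)$ lies above $H$ and meets it at the interior point $p$, so it equals $H$. Hence $C(x,p)$ does not depend on $p$. $\square$

## 3 Comparison With Other Fusers

The fusers commonly used to match the best sensor do not attain the envelope.

**Example 3.1:** Let $X$ be uniform on $\{1,2\}$. When $X=1$, sensor $S_1$ reports $(1,0)$ with probability $1/2$. In all other cases it reports $(1/3,2/3)$. Define $S_2$ symmetrically. Both are calibrated, and under the logarithmic cost the lower envelope is $\ln(3/2)\approx0.405$ in both states.

By convexity and symmetry, the best convex combination of the reports is their average. Its expected error is $\frac12\ln(12/5)\approx0.438$. On independent rounds, this also limits Bayesian mixing, whose weights depend only on the past. The posterior has error $\frac12\ln2\approx0.347$ in both states.

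Under the quadratic cost $(1-p_x)^2$, the envelope is $1/9$, while the best blind fuser has expected error $1/8$. $\square$

If the indices $i(x)$ are known, the projective fuser has a simple blind counterpart.

**Example 3.2:** For unbiased sensors, put $f(Y)(x)=Y^{(i(x))}(x)/Z$, where $Z=\sum_xY^{(i(x))}(x)$. Then $EZ=1$. Under the logarithmic cost, if $I(f_{LE})<\infty$, we have

$$I(f)=I(f_{LE})+E\ln Z\le I(f_{LE}).\quad\square$$

This argument controls only the average over states. The next section controls each state and assumes no knowledge of the sensors.

## 4 Sample-Based Blind Fusers

From now on the cost is logarithmic. In round $t=1,\dots,l$, a *sequential fuser* sees $Y_t\in\Delta^N$, reports $q_t\in\Delta$, and then learns $X_t$. It is deterministic and knows $l$. The sequence $(X_t,Y_t)$ is arbitrary.

**Definition 4.1** For a sequence of reports $p=(p_t)$, the *cost*, *bias* and *corrected cost* in state $x$ are

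$$L_x(p)=\sum_{t:X_t=x}\ln\frac1{p_t(x)},\qquad b_x(p)=\sum_{t=1}^l\big(p_t(x)-\mathbf 1\{X_t=x\}\big),\qquad \bar L_x(p)=L_x(p)+b_x(p).$$

The *regret* of a fuser is

$$\max_x\Big[L_x(q)-\min_i\bar L_x(S_i)\Big],$$

where states with an infinite minimum are ignored. Let $\mathrm{Reg}(l,M,N)$ be the infimum, over sequential fusers, of the supremum of the regret over sequences. $\square$

The correction accounts for the systematic error in Example 2.1, and it has mean zero for an unbiased sensor. Corollary 4.2 gives a version with no correction. Put

$$k=\min\{M,l^{1/5}\},\qquad B=(kl)^{1/3}=\min\{(Ml)^{1/3},l^{2/5}\}.$$

**Theorem 4.1** *There is a universal constant $c_0$ such that, for $M\ge2$, $l\ge32$ and $1\le N\le2^l$,*

$$\frac{B+\ln N}{45}\ \le\ \mathrm{Reg}(l,M,N)\ \le\ c_0B+\ln N.$$

*The upper bound holds for all $N$. It is attained by a fuser that uses $O(MN+M^2)$ elementary real operations per round, apart from solving monotone equations in one unknown.*

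The fuser has two stages. The first produces reports $r$ whose *corrected* cost is nearly the least in every state. The second produces reports $q$ whose *actual* cost is at most $\bar L_x(r)+O(B)$ in every state.

### 4.1 Combining The Sensors

Replace each $Y_t^{(i)}(x)$ by $(1-1/l)Y_t^{(i)}(x)+1/(lM)$. This raises each $\bar L_x(S_i)$ by at most 3, so we may assume that all reports are positive. The next lemma uses the defensive forecasting idea of Chernov and Vovk [6].

**Lemma 4.1** *There is a sequential fuser with reports $r_t\in\Delta^\circ$ such that $\bar L_x(r)\le\bar L_x(S_i)+\ln(N(2l+1))$ for all $x$ and $i$.*

**Proof:** Let $W_{xi}=\exp(\bar L_x(r)-\bar L_x(S_i))$, computed over the rounds so far, and let $W_x=\frac1N\sum_iW_{xi}$. Given the current reports, set

$$\alpha_x=\frac1N\sum_iW_{xi}Y^{(i)}(x)e^{-Y^{(i)}(x)},\qquad \beta_x=\frac1N\sum_iW_{xi}e^{-Y^{(i)}(x)}.$$

If we report $r$, the new $W_x$ is $e^{r_x}\alpha_x/r_x$ when $x$ occurs and $e^{r_x}\beta_x$ otherwise.

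The function $h_x(s)=e^s(\alpha_x/s-\beta_x)$ decreases strictly from $+\infty$ on $(0,1]$. As $\mu$ increases from $\max_xh_x(1)$, the sum $\sum_xh_x^{-1}(\mu)$ decreases continuously from above 1 towards 0. Choose $\mu$ to make it 1, and report $r_x=h_x^{-1}(\mu)$. Then $\mu=\sum_xr_xh_x(r_x)$. Whichever state occurs, the new value of $\sum_xW_x$ is

$$\sum_xe^{r_x}\beta_x+\mu=\frac1N\sum_{x,i}W_{xi}\,e^{r_x-Y^{(i)}(x)}\big(1+Y^{(i)}(x)-r_x\big)\le\sum_xW_x.$$

So $\sum_x(W_x-1)\le0$ at the end.

At most $l$ states occur, and each has $1-W_x\le1$. A state that never occurs has $1-W_x\le\frac1N\sum_{i,t}Y_t^{(i)}(x)$, and these bounds sum to at most $l$. Hence $W_x\le2l+1$ for every $x$, and $W_{xi}\le N(2l+1)$. $\square$

### 4.2 Trading Cost Between States

Let $D_x=L_x(q)-\bar L_x(r)$. In a round with $X_t=x$,

$$D_x\text{ changes by }\ \ln(r_x/q_x)+1-r_x,\qquad D_z\text{ changes by }-r_z\quad(z\ne x). \tag{2}$$

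We treat this as a trade between $x$ and each other state $z$: the state $z$ loses $r_z$ units of regret, and $x$ receives $r_z\rho_{xz}$ units. The next lemma lets every pair choose its own rates. It also allows $\rho_{xz}\rho_{zx}<1$ when the rates are unequal. This discount is what brings the regret below $\sqrt l$.

Given positive weights $w_{xz}$ for the ordered pairs $x\ne z$, define

$$g_{xz}=\frac{w_{zx}-w_{xz}}{w_{zx}+w_{xz}},\qquad \rho_{xz}=\frac{w_{zx}}{w_{xz}}\,e^{-g_{xz}^2/32},\qquad g_{xx}=0,\quad\rho_{xx}=1.$$

Since $e^{-s}\le1-s/2$ on $[0,1]$,

$$w_{xz}\rho_{xz}\le w_{zx}\big(1-g_{xz}^2/64\big). \tag{3}$$

**Lemma 4.2** *For any weights and any $r\in\Delta^\circ$, the numbers $\tilde q_x=r_x\exp(1-\sum_zr_z\rho_{xz})$ have sum $Q\le1$.*

**Proof:** Let $\nu=\tilde q/Q$, $\tau_z=r_z/\nu_z$ and $\bar\rho_z=\sum_x\nu_x\rho_{xz}$. Average the identity $\ln Q=\ln(\tilde q_x/\nu_x)$ under $\nu$, and use $1+\ln s\le s$:

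$$\ln Q=\sum_z\nu_z(1+\ln\tau_z-\tau_z\bar\rho_z)\le-\sum_z\nu_z\ln\bar\rho_z.$$

Let $\xi,\zeta$ be independent states with law $\nu$. It remains to show that $E\ln\bar\rho_\zeta\ge0$.

Put $\epsilon_{xz}=\ln(w_{zx}/w_{xz})$ and $\epsilon_{xx}=0$. Then $g=\tanh(\epsilon/2)$ and $\ln\rho=\epsilon-g^2/32$. Thus $g$ is a 1-Lipschitz function of $\ln\rho$, defined on all of $\mathbb R$, with values in $(-1,1)$. Fix $z$ and let $v=\ln\rho_{\xi z}-E\ln\rho_{\xi z}$. Then

$$\operatorname{Var}(g_{\xi z})\le4E\min(v^2,1).$$

We have $e^v\ge1+v+\frac13\min(v^2,1)$, and $\ln(1+s/3)\ge s/4$ on $[0,1]$. Therefore

$$\ln\bar\rho_z=E\ln\rho_{\xi z}+\ln Ee^v\ \ge\ E\ln\rho_{\xi z}+\tfrac1{16}\operatorname{Var}(g_{\xi z}).$$

Now average over $z$ with law $\nu$. Since $\epsilon$ is antisymmetric, the first term averages to $-Eg_{\xi\zeta}^2/32$. With $\bar g_z=Eg_{\xi z}$, antisymmetry of $g$ gives

$$0\le E(g_{\xi\zeta}-\bar g_\zeta+\bar g_\xi)^2=Eg_{\xi\zeta}^2-2E\bar g_\zeta^2.$$

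So the variance averages to at least $\frac12Eg_{\xi\zeta}^2$, and $E\ln\bar\rho_\zeta\ge0$. $\square$

The fuser reports

$$q=(1-1/l)\,\tilde q/Q+r/l.$$

Put $\Lambda=1+\ln l$. By Lemma 4.2, the change of $D_x$ in (2) is at most

$$\min\Big\{\sum_{z\ne x}r_z\rho_{xz}+\frac2l,\ \Lambda\Big\}. \tag{4}$$

### 4.3 Choosing The Weights

We may assume that $l$ exceeds a large universal constant, since otherwise $q=r$ gives $D_x\le l=O(1)$. Note that $B\ge l^{1/3}$ and $B/k\ge l^{1/5}$. Let $K=2^{16}$.

Each state $x$ has a *general account* $U_x$, a *pair account* $G_{xz}$ with each other state, and a *mass* $m_x$. All start at zero. Every state starts *light* and may later become *heavy*. Trades between two heavy states are recorded in their pair accounts, and all other trades in the general accounts.

**Weights when $x$ and $z$ are not both heavy.** Let

$$\chi(u)=u_+^3/B+(u-3B)_+^3,\qquad w_x=1+\chi'(U_x).$$

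Set $w_{xz}=w_x$ and $w_{zx}=w_z$.

**Weights when both are heavy.** Let $R(m)=B(1/k+m/l)$, and give the pair the *width* $R=R(\min\{m_x,m_z\})$. Put

$$h_1=G_{xz}-R,\qquad h_2=G_{zx}-R,\qquad h_3=(G_{xz}+G_{zx})/2.$$

We apply a logarithmic barrier, a standard device in online learning [7], to these three numbers:

$$\Psi=\min_{\lambda>\max_jh_j}\Big\{\lambda-K\sum_{j=1}^3\ln(\lambda-h_j)\Big\}.$$

At the minimizer, the numbers $\pi_j=K/(\lambda-h_j)$ sum to 1. Set $w_{xz}=\pi_1+\pi_3/2$ and $w_{zx}=\pi_2+\pi_3/2$.

**Update when $X_t=x$.** Let $A$ be the set of $z\ne x$ such that $x$ and $z$ are not both heavy.

1. Add $a=\min\{\sum_{z\in A}r_z\rho_{xz},\Lambda\}$ to $U_x$. Subtract $r_z$ from $U_z$ for each $z\in A$.
2. For each remaining $z\ne x$, add $r_z\rho_{xz}$ to $G_{xz}$ and subtract $r_z$ from $G_{zx}$. Also *write off* $K^2r_z/R^2$ from the pair account of the member with the smaller mass, breaking ties by index.
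3. If $x$ is light and $U_x>B$, declare $x$ heavy and reset $U_x$ to zero.
4. Add 1 to $m_x$, and add $r_z$ to $m_z$ for each $z\ne x$.

Let $O_x$ be the total written off for $x$ in step 2. Step 3 happens at most once per state and removes at most $B+\Lambda$. So (2) and (4) give

$$D_x\le U_x+\sum_{z\ne x}G_{xz}+O_x+B+\Lambda+2. \tag{5}$$

**Lemma 4.3** *At all times $U_x\le8B$ for every $x$, and at most $82k$ states are heavy.*

**Proof:** The function $\chi$ is convex, $\chi''$ is nondecreasing, and $\chi''(u)\le18$ for $u\le3B$. For large $l$ we have $\Lambda\le\sqrt B$. With $w=1+\chi'(u)$, we claim that

$$\chi''(u+\Lambda)\le6\big[u_+/B+\Lambda/B+(u+\Lambda-3B)_+\big]\le18w/\sqrt B. \tag{6}$$

The first two terms in the bracket are each at most $w/\sqrt B$. The third vanishes unless $u\ge2B$. In that case $w\ge12B$, and the term is at most $2\sqrt w\le w/\sqrt B$.

Call $z\in A$ *near* if $w_z/w_x\in[1/2,2]$, and *far* otherwise. A light state has weight at most $4B$. So if $z$ is near, both weights are at most $8B$, and $U_x,U_z\le2B$. If $z$ is far, then $g_{xz}^2\ge1/9$. Put $F=\sum_{z\text{ far}}r_zw_z$.

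By Taylor's formula and $r_z^2\le r_z$, step 1 increases $\sum_y\chi(U_y)$ by at most

$$\Big[a\chi'(U_x)-\sum_{z\in A}r_z\chi'(U_z)\Big]+\frac{a^2}2\chi''(U_x+\Lambda)+\frac12\sum_{z\in A}r_z\chi''(U_z).$$

By (3), the bracket is at most $1-F/576$. By (6), the last term is at most $9+9F/\sqrt B$.

For the middle term, write $a\le a_1+a_2$, where $a_1=\sum_{z\text{ near}}r_z\rho_{xz}\le2$ and $a_2=\min\{F/w_x,\Lambda\}$. If $a_1>0$, then $\chi''(U_x+\Lambda)\le18$. Together with (6) and $a^2/2\le a_1^2+a_2^2$, this bounds the middle term by $72+18\Lambda F/\sqrt B$.

The total increase is therefore at most

$$82+F\big(27\Lambda/\sqrt B-1/576\big)\le82$$

for large $l$. Each reset in step 3 lowers $\sum_y\chi(U_y)$ by at least $B^2$. If $n$ states are heavy, then

$$\sum_y\chi(U_y)+nB^2\le82l.$$

Hence $U_x\le3B+(82l)^{1/3}\le8B$. If $k=M$, then $n\le k$ trivially. Otherwise $l/B^2=k$, so $n\le82k$. $\square$

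**Lemma 4.4** *For each pair of heavy states, both pair accounts are always at most twice the width of the pair.*

**Proof:** We first show that $\Psi$ never increases. Increasing $R$ lowers $\Psi$, so only step 2 matters. Write $w=w_{xz}$, $w'=w_{zx}$, $g=g_{xz}$ and $r=r_z$. Then $w+w'=1$ and $|g|=|\pi_1-\pi_2|$.

Let $\pi_*$ be the second largest of $\pi_1,\pi_2,\pi_3$. It is at most the maximum of any two of them. Also, $(\lambda-h_1)+(\lambda-h_2)>2R$ implies $\min(\pi_1,\pi_2)\le K/R$. Thus

$$\pi_*\le2\min(w,w'),\qquad \pi_*\le|g|+K/R. \tag{7}$$

Let $d_j$ be the change in $h_j$. The write-off is $c=K^2r/R^2$, and $c\le r$ for large $l$. Any two of the $d_j$ therefore differ by at most $r\rho_{xz}+2r\le2r/w$.

Shift $\lambda$ by $d_{j^*}$, where $j^*$ is an index of the largest $\pi_j$. By (7), $|\pi_j(d_j-d_{j^*})|/K\le4/K\le1/2$ for each $j$, so the shifted value is admissible. Using $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$, and then (3), the increase in $\Psi$ is at most

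$$\sum_j\pi_jd_j+\frac1K\sum_j\pi_j^2(d_j-d_{j^*})^2\ \le\ -\frac{rw'g^2}{64}-c\min(w,w')+\frac{8r\pi_*^2}{Kw^2}. \tag{8}$$

Suppose $|g|\ge1/2$. By (7) and $\min(w,w')\le2ww'$, we have $\pi_*^2/w^2\le8w'$. So (8) is at most $rw'(64/K-1/256)\le0$.

Suppose $|g|<1/2$. Then $w,w'>1/4$, and by (7) the bound (8) is at most

$$-\frac{rg^2}{256}-\frac{K^2r}{4R^2}+\frac{256r}K\Big(g^2+\frac{K^2}{R^2}\Big)\le0.$$

Initially $\Psi\le1$, as the choice $\lambda=1$ shows. Hence $\Psi\le1$ always.

Let $G=\max\{G_{xz},G_{zx}\}$, and suppose that $G>2R$. An account falls by at most 2 per round, and $R\le2l$, so $h_j\in[-4l,G]$. Some $\pi_j$ is at least $1/3$, so the minimizer satisfies $\lambda\le G+3K$. Therefore

$$G/2<G-R<\lambda=\Psi+K\sum_j\ln(\lambda-h_j)\le1+3K\ln(G+3K+4l).$$

Since $G>2l^{1/5}$, this is impossible for large $l$. $\square$

**Proof of the upper bound in Theorem 4.1:** The masses sum to at most $2l$. By Lemmas 4.3 and 4.4,

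$$\sum_{z\ne x}G_{xz}\le2\sum_{z\text{ heavy}}R(m_z)\le168B.$$

In a round that raises $m_x$ by $\delta\le1$, at most $K^2\delta/R(m_x)^2$ is written off for $x$. Since $R(m+1)\le2R(m)$,

$$O_x\le4K^2\int_0^\infty\frac{dm}{R(m)^2}=\frac{4K^2kl}{B^2}=4K^2B.$$

So (5) gives $D_x=O(B)$ for every $x$. Adding the bound of Lemma 4.1 gives regret at most $c_0B+\ln N$. The operation count follows from the description of the two stages. $\square$

### 4.4 Lower Bound

The adversary repeatedly matches two states with nearly equal regrets, as in lower bounds for the carpool problem [1]. It stops once some regret is large, a device also used in sequential calibration [13].

**Proof of the lower bound in Theorem 4.1:** Fix a fuser. First let all sensors give the same reports $r$, and define $D_x$ as in (2). Put

$$n=\min\{M,\lfloor l^{1/5}\rfloor\}\ge2,\qquad \beta=\frac{(nl)^{1/3}}{32},\qquad \sigma=\frac{14\beta}n,\qquad \eta=\frac1{4\sigma^2}.$$

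Then $\beta\ge B/41$. Since $n^2\le(nl)^{1/3}$, we have $\eta\beta\le1/8$ and $\eta\le1$. Use only the states $1,\dots,n$, and let

$$V_x=e^{\eta D_x},\qquad \Phi=\sum_{x\le n}V_x.$$

Initially $\Phi=n$. Suppose that $\Phi\ge n$ and all $D_x\le\beta$. Every state has $V_x-1\le1.1\eta\beta$, and a state with $D_x<-6\beta$ has $V_x-1\le-4\eta\beta$. So more than $3n/4$ states, and hence at least $n/2+1$, have $D_x\in[-6\beta,\beta]$. Two of them, $y$ and $z$, satisfy $|D_y-D_z|\le\sigma$.

Let $r_y=r_z=1/2$, and let $q$ be the fuser's response. If $q_y$ or $q_z$ is zero, that outcome gives infinite regret. Otherwise, the increase in $\Phi$, averaged over the outcomes $y$ and $z$, is

$$\frac12\sum_{x\in\{y,z\}}V_x\big[e^{\eta/2}(2q_x)^{-\eta}+e^{-\eta/2}-2\big]\ \ge\ \frac12\sum_{x\in\{y,z\}}V_x\Big[\frac{\eta^2}4-\eta e^{\eta/2}\ln(2q_x)\Big].$$

Let $p_x=V_x/(V_y+V_z)$ for $x\in\{y,z\}$. Then

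$$\sum_xp_x\ln(2q_x)\le\sum_xp_x\ln(2p_x)\le(p_y-p_z)^2\le\frac{\eta^2\sigma^2}4=\frac\eta{16}.$$

Also $V_y,V_z\ge e^{-3/4}$. So one of the two outcomes increases $\Phi$ by at least

$$(V_y+V_z)\eta^2/16\ge\eta^2/18.$$

The adversary chooses that outcome, which preserves $\Phi\ge n$.

If all $D_x$ stayed at most $\beta$ through $l$ rounds, we would have

$$l\eta^2/18\le n(e^{\eta\beta}-1)\le2n\eta\beta.$$

This says $nl\le28224\beta^3$, whereas $nl=32768\beta^3$. So some $D_x$ exceeds $\beta$ by round $l$. In all later rounds, let $x$ occur and let the sensors be certain of it. This cannot decrease $D_x$, so $\mathrm{Reg}\ge B/41$.

Next let $N\ge2$ and $s=\lfloor\log_2N\rfloor\le l$. For the first $s$ rounds, assign to each sequence in $\{1,2\}^s$ a sensor that predicts it with certainty. In each round choose an outcome in $\{1,2\}$ to which the fuser gives probability at most $1/2$. Afterwards, let state 1 occur and let all sensors be certain of it.

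One sensor has zero cost and zero bias in every state. The fuser's costs in states 1 and 2 sum to at least $s\ln2$, so $\mathrm{Reg}\ge\frac14\ln N$. Finally, $\max\{B/41,\frac14\ln N\}\ge(B+\ln N)/45$. $\square$

### 4.5 Training Samples And Generic Sensors

Keep $M\ge2$ and $l\ge32$. Given an iid $l$-sample, let $q_t(\cdot)$ be the rule of the fuser in Theorem 4.1 after the first $t-1$ examples. Put $\hat f(Y)=\frac1l\sum_{t=1}^lq_t(Y)$. This fuser is blind.

**Corollary 4.1** *For unbiased sensors with any joint distribution, and every $x$ with $P(X=x)>0$,*

$$E\,\mathcal E(x,\hat f)\le\min_i\mathcal E(x,S_i)+\frac{c_0B+\ln N}{l\,P(X=x)},$$

*where the expectation is over the sample.*

**Proof:** Convexity of the cost gives $EL_x(q)\ge lP(X=x)\,E\mathcal E(x,\hat f)$. Unbiasedness gives $E\bar L_x(S_i)=lP(X=x)\,\mathcal E(x,S_i)$. Take expectations in $L_x(q)\le\bar L_x(S_i)+c_0B+\ln N$. $\square$

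Now suppose that each sensor has $J$ possible outputs of any kind, such as class labels or quantized readings. Let $n_{ib}$ count the rounds in which $S_i$ outputs $b$, and let $n_{ibx}$ count those that also have $X_t=x$. If the sensor is calibrated in hindsight, as in [8], its cost in state $x$ is

$$L_x^*(S_i)=\sum_{b:\,n_{ibx}>0}n_{ibx}\ln(n_{ib}/n_{ibx}).$$

**Corollary 4.2** *There is a sequential fuser such that, on every sequence and for every $x$,*

$$L_x(q)\le\min_iL_x^*(S_i)+c_0B+\ln(MN)+J\ln(l+1)+1.$$

*If $J\ge k^2$, then even with one sensor no sequential fuser can guarantee a remainder below $B/41$.*

**Proof:** For each $i$, each $x$, and each map $j$ from outputs to $\{0,\dots,l\}$, form a virtual sensor. When $S_i$ outputs $b$, it gives probability $j(b)/l$ to $x$ and the rest to another state. There are $MN(l+1)^J$ virtual sensors. The one with $j(b)=\lceil l\,n_{ibx}/n_{ib}\rceil$ for each observed $b$ has cost at most $L_x^*(S_i)$ and bias at most 1 in state $x$. Apply the upper bound of Theorem 4.1.

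The single sensor in Section 4.4 uses at most $k^2$ distinct reports. Applying $\ln s\le s-1$ for each report gives $L_x^*(r)\le\bar L_x(r)$, so that lower bound carries over. $\square$

## 5 Conclusions

For sensors that report probabilities over finitely many states, the lower envelope can be a realistic goal for a fuser that is not told the input. For regular systems of calibrated sensors and a proper cost, it is always attainable exactly when each $p_xC(x,p)$ is concave. Under the logarithmic cost, the bias-corrected envelope can be approached on arbitrary sequences, with optimal regret of order $\min\{(Ml)^{1/3},l^{2/5}\}+\ln N$.

The constant $c_0$ from our proof is very large, and we have not tried to reduce it. We do not claim that the rate in Corollary 4.1 is optimal for iid samples. That rate, the sequential rates for the other costs allowed by Theorem 2.1, and the case of continuous inputs remain open.
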